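# Three Non-convex Directions Are Free in Projection-Free Multi-level Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection-free methods for non-convex multi-level optimization use $\mathcal O(\epsilon^{-2})$ linear minimizations to bring the squared gradient mapping below $\epsilon$, while convex problems need only $\mathcal O(\epsilon^{-1})$. We ask what happens when the non-convexity enters only through $r$ linear statistics of the decision, and we find a sharp threshold. For $r\le3$, the convex rate $\widetilde{\mathcal O}(\epsilon^{-1})$ is attainable on every compact convex set, independently of the dimension. In the stochastic multi-level setting it is attainable with $\widetilde{\mathcal O}(\epsilon^{-1.5})$ samples. For $r=4$, every deterministic method needs $\widetilde\Omega(\epsilon^{-17/16})$ linear minimizations, even for a known quadratic objective. For every fixed $r$, we also obtain an exponent smaller than two.

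## 1 Introduction

We consider the constrained multi-level problem
$$\min_{x\in\mathcal X}F(x)=f_K\circ\cdots\circ f_1(x),$$
where $\mathcal X\subset\mathbb R^d$ is compact and convex. A stochastic first-order oracle (SFO) supplies noisy values and Jacobians of the levels. The set is accessed through a linear minimization oracle (LMO), which returns a minimizer of a given linear function over $\mathcal X$. The goal is a point with small gradient mapping:
$$\mathcal G(x)=\big\|\beta\big(x-\Pi_{\mathcal X}(x-\nabla F(x)/\beta)\big)\big\|^2\le\epsilon .$$

Jiang et al. (2024, 2026) reach this goal with $\mathcal O(\epsilon^{-1.5})$ SFO calls and $\mathcal O(\epsilon^{-2})$ LMO calls. Their variance-reduced, momentum and finite-sum methods have different SFO rates, but none improves on $\epsilon^{-2}$ LMO calls. For convex objectives, their LMO count falls to $\mathcal O(\epsilon^{-1})$.

Compositions offer a natural scale between these two cases. In the portfolio model of Jiang et al. (2026, Section 7.2), the first level is $f_1(x)=(Ax,x)$, where the single row of $A$ holds the negated mean returns. Their outer level makes the problem convex. Suppose that the outer level instead adds a non-convex utility of $r$ such means to a convex risk. Then the convex guarantees no longer apply, although only $r$ of the $d$ directions are affected. This leads to our question:

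> *How many non-convex directions can a composition have before it loses the LMO complexity of convex problems?*

For deterministic methods, and up to logarithms, the answer is exactly three. Our contributions are as follows.

1. With exact gradients, $\mathcal O(\epsilon^{-1})$ LMO calls suffice for $r\le2$, and $\mathcal O(\epsilon^{-1}\log^3(1/\epsilon))$ suffice for $r=3$ (**Theorem 1**). Every fixed $r$ admits an exponent below two (**Theorem 2**).
2. For stochastic multi-level problems with $r\le3$, we reduce the LMO complexity from $\mathcal O(\epsilon^{-2})$ to $\widetilde{\mathcal O}(\epsilon^{-1})$ and keep the SFO exponent $1.5$ (**Theorem 3**).
3. For $r\ge4$, deterministic methods miss the convex rate by a polynomial factor (**Theorem 4**).

**Table 1.** Stochastic projection-free methods under the gradient mapping.

| Method | Level | Non-convex directions | SFO | LMO |
|---|---|---|---|---|
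| NCGS (Qu et al., 2018) | $1$ | any | $\mathcal O(\epsilon^{-2})$ | $\mathcal O(\epsilon^{-2})$ |
| LiNASA+ICG (Xiao et al., 2022) | $K$ | any | $\mathcal O(\epsilon^{-2})$ | $\mathcal O(\epsilon^{-3})$ |
| PMVR-v2 (Jiang et al., 2026) | $K$ | any | $\mathcal O(\epsilon^{-1.5})$ | $\mathcal O(\epsilon^{-2})$ |
| **Theorem 3** | $K$ | $r\le3$ | $\widetilde{\mathcal O}(\epsilon^{-1.5})$ | $\widetilde{\mathcal O}(\epsilon^{-1})$ |

**Table 2.** Deterministic LMO complexity, omitting logarithms.

| $r$ | Upper bound | Lower bound |
|---|---|---|
| $1,2,3$ | $\epsilon^{-1}$ | $\epsilon^{-1}$ |
| $4$ | $\epsilon^{-5/4}$ | $\epsilon^{-17/16}$ |
| $\ge5$ | $\epsilon^{-2(r+1)/(r+3)}$ | $\epsilon^{-1-(r-3)/(4r)}$ |

## 2 Related Work

Our results connect projection-free optimization with the search for stationary points in low dimension.

### 2.1 Projection-Free Algorithms and Their Limits

The Frank-Wolfe method solves smooth convex problems with $\mathcal O(\epsilon^{-1})$ LMO calls, which is optimal in high dimension (Jaggi, 2013; Lan, 2013). Grimmer and Liu (2026) and Pokutta (2026) prove convex lower bounds on curved sets.

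For non-convex objectives, Qu et al. (2018) analyzed projection-free methods under the gradient mapping. Xiao et al. (2022) and Jiang et al. (2024, 2026) extended the analysis to compositions. Buzaglo and Kornowski (2026) give a non-convex lower bound for the Frank-Wolfe gap, which counts stochastic gradients. None of these works studies the number of non-convex directions.

### 2.2 Low-Dimensional Non-convexity

Quadratic programming is NP-hard with one negative eigenvalue (Pardalos and Vavasis, 1991). Vavasis (1992) approximates the global optimum by solving a convex program at each point of a grid in the negative eigenspace. Our reduction to $r$ variables follows this idea.

For stationary points in fixed dimension, Bubeck and Mikulincer (2020) introduced gradient flow trapping and the cut-and-flow method. Hollender and Zampetakis (2023) refined trapping by using two parallel cuts. Our algorithms use their geometry. The new element is that a function value has a price that depends on its accuracy.

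Our lower bound uses two classical devices: the lazily chosen orthogonal directions of Nemirovski and Yudin (1983), and a descent path that is extended in response to the queries, in the spirit of Vavasis (1993).

## 3 Projection-free Trapping with Exact Gradients

We state the assumptions, and then treat small and large $r$ in turn.

### 3.1 Assumptions

**Assumption 1.** The set $\mathcal X$ is compact and convex with diameter at most $D$, a point $x_1\in\mathcal X$ is given, and $\nabla F$ is $L$-Lipschitz on $\mathcal X$.

**Assumption 2** ($r$ non-convex directions). For a given matrix $A\in\mathbb R^{r\times d}$ with $\|A\|\le1$, the function $F(x)+\frac L2\|Ax\|^2$ is convex on $\mathcal X$.

**Remark:** After enlarging $L$ if needed, Assumption 2 covers any smooth convex function plus a smooth function of $Ax$. It also covers every quadratic with $r$ negative eigenvalues.

By translation and scaling we take $x_1=0$ and $L=D=1$. In general, $\epsilon$ is replaced by $\epsilon/(LD)^2$. We set $\beta=1$, since any other fixed $\beta$ changes $\mathcal G$ by at most a constant factor (Beck, 2017, Theorem 10.9). Throughout, $\epsilon\le1/2$. Hidden constants may depend on $r$, but not on $d$.

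### 3.2 Results for Few Non-convex Directions

For $u\in\mathbb R^r$ and $\lambda\in[0,1]$, define
$$H(x,u)=F(x)+\tfrac\lambda2\|x\|^2+\|Ax-u\|^2,\qquad \phi(u)=\min_{x\in\mathcal X}H(x,u).$$
In this section $\lambda=0$. The function $H(\cdot,u)$ is convex and $4$-smooth. Hence Frank-Wolfe evaluates $\phi(u)$ to accuracy $\eta$ with $\lceil8/\eta\rceil$ LMO calls (Jaggi, 2013, Theorem 1).

A stationary point of $\phi$ yields one of $F$. Algorithm 1 encloses such a point in a shrinking box. Let $R_t=6(2/3)^{\lfloor t/r\rfloor}$, and let $T$ be the first index with $R_T<\delta$.

---
**Algorithm 1: Projection-free trapping**

**Input:** $\delta\in(0,1)$ and positive weights $\omega_0,\dots,\omega_{T-1}$ with sum one.

Set $\mathcal B=[-3,3]^r$, $p=0$ and $\alpha=0$. For $t=0,\dots,T-1$:

1. Set $\eta_t=\delta R_t\omega_t/40$. Choose a longest side of $\mathcal B$, which has length $R_t$. Take the two cross-sections that divide this side into thirds.
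2. Place a grid on each cross-section by dividing each of its sides into $2^J$ equal parts. Here $J\ge0$ is the least integer with $2^{-J}R_t\le\sqrt{\eta_t/r}$.
3. At every grid point $c$, compute an estimate $\widehat\Delta(c)$ of $\phi(c)-\phi(p)$ with error at most $\eta_t$.
4. Give $c$ the score $\widehat\Delta(c)+\eta_t+\alpha\|c-p\|$, and give $p$ the score $0$. Replace $p$ by a candidate of least score.
5. Remove from $\mathcal B$ the outer third that is farther from $p$. Increase $\alpha$ by $\delta\omega_t$.

**Return** $x\in\mathcal X$ with $H(x,p)\le\phi(p)+\delta^2$.

---

**Theorem 1.** *Under Assumptions 1 and 2, set $\delta=\sqrt\epsilon/(7+2\sqrt r)$ and $\omega_t\propto R_t^{(r-3)/(r+3)}$. Algorithm 1 returns $x$ with $\mathcal G(x)\le\epsilon$. The number of LMO calls and first-order evaluations is*

- *(i) $\mathcal O(\epsilon^{-1})$ for $r\le2$;*
- *(ii) $\mathcal O(\epsilon^{-1}\log^3(1/\epsilon))$ for $r=3$;*
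- *(iii) $\mathcal O(\epsilon^{-(r+1)/4})$ for $r\ge4$.*

**Remark:** A box of size $R$ needs about $(R/\delta)^{(r-1)/2}$ values, each costing about $1/(\delta R)$ calls. The product is proportional to $R^{(r-3)/2}$, so large boxes dominate exactly when $r>3$. Evaluating every value to the final accuracy would instead give the exponent $(r+3)/4$.

### 3.3 Results for More Non-convex Directions

For larger $r$, it is cheaper to use coarse grids and to follow each grid search with descent steps on $\phi$.

**Theorem 2.** *Under Assumptions 1 and 2, a deterministic method finds $x\in\mathcal X$ with $\mathcal G(x)\le\epsilon$ using $\mathcal O\big(\epsilon^{-2(r+1)/(r+3)}\log(1/\epsilon)\big)$ LMO calls and first-order evaluations.*

## 4 The Proposed Method for Stochastic Multi-level Functions

We now use the oracle model of Jiang et al. (2026). In this section, hidden constants may also depend on $K$ and on the constants below.

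**Assumption 3.** Each $f_i$ is $L_f$-Lipschitz and has an $L_J$-Lipschitz Jacobian. The samples $f_i(\cdot;\xi)$ and $\nabla f_i(\cdot;\xi)$ are unbiased, have variances at most $\sigma^2$ and $\sigma_J^2$, and are $L_f$- and $L_J$-Lipschitz in mean square. Samples are independent across levels. These conditions hold on $\mathcal X$ for $f_1$, and on the whole input space for the other levels.

Here $A$ may be available only through unbiased samples with bounded second moment.

Algorithm 1 needs two changes. First, we set $\lambda=\delta$ and solve the resulting strongly convex problems by Stage-wise PMVR-v2 of Jiang et al. (2026). Second, we obtain $\widehat\Delta(c)$ by adding up differences of $\phi$ along a dyadic tree on the grid. Most edges of this tree are short, and common samples make their differences cheap to estimate.

**Theorem 3.** *Under Assumptions 1–3 with $r\le3$, set $\lambda=\delta=\Theta(\sqrt\epsilon)$ and $\omega_t=1/T$. The stochastic version of Algorithm 1 returns $x\in\mathcal X$ with $\mathbb E[\mathcal G(x)]\le\epsilon$, using $\widetilde{\mathcal O}(\epsilon^{-1.5})$ SFO calls and $\widetilde{\mathcal O}(\epsilon^{-1})$ LMO calls.*

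## 5 Lower Bounds

In this section the method knows $F$ and $x_1$ and has unlimited computation. Each LMO direction may be any deterministic function of the earlier answers.

We say that two sets *defeat* the method if they satisfy Assumption 1, admit LMOs that give the method identical answers, and have no common point of $\mathbb R^d$ at which $\mathcal G\le2\epsilon$. Then $\mathbb E[\mathcal G]>\epsilon$ on one of the two sets, even if the output is chosen at random.

**Theorem 4.** *For all sufficiently small $\epsilon$, the following hold in a dimension polynomial in $1/\epsilon$.*

- *(i) For $F(x)=\frac12\|x\|^2$, every method making fewer than $1/(32\epsilon)-1$ LMO calls is defeated.*
- *(ii) For each $r\ge4$, there is a quadratic $F$ with exactly $r$ negative eigenvalues, satisfying Assumptions 1 and 2, for which every method making at most*
$$c_r\,\frac{\epsilon^{-1-(r-3)/(4r)}}{\log(1/\epsilon)}$$
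*LMO calls is defeated. The constant $c_r>0$ depends only on $r$.*

**Remark:** Part (i) is the classical simplex argument. For part (ii), we encode a function on $\mathbb R^r$ in the feasible set, so that certifying its value to accuracy $\eta$ in a cell of side $\sqrt\eta$ costs about $1/\eta$ calls. The adversary moves the only stationary region after every $\widetilde\Theta(1/\epsilon)$ calls. When $r\ge4$, the method cannot afford to block all of its routes.

## 6 Conclusion

Projection-free methods keep the convex LMO rate with up to three non-convex directions, including in the stochastic multi-level setting. Deterministic methods lose it with four. We do not determine the exact exponent for $r\ge4$, the logarithmic factor for $r=3$, or whether randomized queries move the threshold. Our upper bounds concern the gradient mapping, and we claim no improvement for the Frank-Wolfe gap.

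## Appendix A. Proof of Theorem 1

Let $x(u)$ minimize $H(\cdot,u)$ over $\mathcal X$, and put $g(u)=u-Ax(u)$.

**Lemma 5.** *Let $u,v\in\mathbb R^r$, and let $x\in\mathcal X$ satisfy $H(x,u)\le\phi(u)+\eta$. Then*

- *(a) $\|A(x-x(u))\|^2+\lambda\|x-x(u)\|^2\le2\eta$;*
- *(b) $\|g(u)-g(v)\|^2+\lambda\|x(u)-x(v)\|^2\le\|u-v\|^2$;*
- *(c) $\phi(v)\le\phi(u)+2\langle g(u),v-u\rangle+\|v-u\|^2$;*
- *(d) $\sqrt{\mathcal G(x)}\le6\sqrt\eta+\lambda+2\|g(u)\|$.*

**Proof.** The function $H(x,u)-\frac12\|Ax\|^2-\frac\lambda2\|x\|^2$ is convex in $x$. Together with the optimality of $x(u)$, this gives (a).

Put $e=x(u)-x(v)$. Apply (a) to $x(v)$ at $u$ and to $x(u)$ at $v$, with the exact gaps, and average. This gives $\|Ae\|^2+\lambda\|e\|^2\le2\langle Ae,u-v\rangle$, which is (b). Part (c) is the inequality $\phi(v)\le H(x(u),v)$.

For (d), let $\mathcal G^H_\beta$ be the gradient mapping criterion of $H(\cdot,u)$. Monotonicity in $\beta$ and sufficient decrease (Beck, 2017, Theorem 10.9 and Lemma 10.4) give $\mathcal G^H_1(x)\le\mathcal G^H_4(x)\le8\eta$. By (a),
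$$\|\nabla_xH(x,u)-\nabla F(x)\|\le\lambda+2\|Ax-u\|\le\lambda+2\sqrt{2\eta}+2\|g(u)\|.$$
Since the projection is nonexpansive, (d) follows. ∎

Next, we show that the box always traps a point of small slope.

**Lemma 6.** *Throughout Algorithm 1, we have $p\in\mathcal B$, $\alpha\le\delta$, and*
$$\phi(v)+\alpha\|v-p\|>\phi(p)\qquad\text{for all }v\in\partial\mathcal B.\tag{1}$$

**Proof.** The first two claims hold by construction. Let $F_*$ be the minimum of $F+\frac\lambda2\|\cdot\|^2$ on $\mathcal X$. Since $\|Ax\|\le1$ on $\mathcal X$, we initially have $\phi(0)\le F_*+1$ and $\phi\ge F_*+4$ on $\partial\mathcal B$. So (1) holds at the start.

Consider one iteration. Write $R=R_t$ and $\eta=\eta_t$, and let $p'$ be the new point. The score of a grid point $c$ exceeds $\phi(c)-\phi(p)+\alpha\|c-p\|$ by an amount in $[0,2\eta]$. With the triangle inequality, this gives
$$\phi(p')+\alpha\|p'-p\|\le\phi(p),\qquad \phi(c)+\alpha\|c-p'\|\ge\phi(p')-2\eta.\tag{2}$$
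By the first inequality, (1) remains true for $p'$ on the old boundary.

Any point $v$ of a cross-section is the mean of a random corner $c$ of its grid cell, with $\mathbb E\|c-v\|^2\le\eta$. By Lemma 5(c),
$$\phi(v)\ge\mathbb E[\phi(c)]-\eta.\tag{3}$$
On the new face, $\|v-p'\|\ge R/6$, so
$$\mathbb E\|c-p'\|\le\sqrt{\|v-p'\|^2+\eta}\le\|v-p'\|+3\eta/R.$$
Since $\alpha\le\delta\le R$, (2) and (3) give $\phi(v)+\alpha\|v-p'\|\ge\phi(p')-6\eta$. Step 5 increases $\alpha$ by $40\eta/R$, which adds more than $6\eta$ to the left side. ∎

**Completing the proof.** At termination, let $q$ minimize $\phi+\alpha\|\cdot-p\|$ over $\mathcal B$. By (1), $q$ is an interior point. Applying Lemma 5(c) to a short step along $-g(q)$ gives $2\|g(q)\|\le\alpha\le\delta$. The final box has diameter at most $\sqrt r\,\delta$, so Lemma 5(b) gives
$$2\|g(p)\|\le(1+2\sqrt r)\delta.\tag{4}$$
Lemma 5(d) now yields $\mathcal G(x)\le\epsilon$.

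Since $\eta_t\le R_t^2$, iteration $t$ uses $\mathcal O((R_t/\sqrt{\eta_t})^{r-1})$ values, each costing $\mathcal O(1/\eta_t)$ calls. With $Z=\sum_{t<T}R_t^{(r-3)/(r+3)}$, the total is of order
$$\delta^{-(r+1)/2}\sum_{t<T}R_t^{(r-3)/2}\omega_t^{-(r+1)/2}=\delta^{-(r+1)/2}Z^{(r+3)/2}.$$
We have $Z=\mathcal O(\delta^{(r-3)/(r+3)})$ for $r<3$, $Z=\mathcal O(\log(1/\delta))$ for $r=3$, and $Z=\mathcal O(1)$ for $r>3$. The final solve adds $\mathcal O(\delta^{-2})$ calls. ∎

## Appendix B. Proof of Theorem 2

Set $\lambda=0$, $\delta=\sqrt\epsilon/21$ and $\eta=\delta^{8/(r+3)}$. We maintain (1) with $\alpha=0$. Each round begins with Steps 1–4 of Algorithm 1 at the fixed accuracy $\eta$. By (2) and (3), the new point $p'$ satisfies (1), and $\phi\ge\phi(p')-3\eta$ on both cross-sections.

Starting from $u=p'$, we then repeat the following step $\lceil\eta/\delta^2\rceil$ times. Compute $x$ with $H(x,u)\le\phi(u)+\delta^2$, and put $\hat g=u-Ax$. Lemma 5(a) gives $\|\hat g-g(u)\|\le\sqrt2\,\delta$.

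If $\|\hat g\|\le6\delta$, return $x$. Lemma 5(d) then gives $\sqrt{\mathcal G(x)}\le21\delta$. Otherwise replace $u$ by $u-\hat g$. By Lemma 5(c),
$$\phi(u-\tau\hat g)\le\phi(u)-\tfrac\tau2\|\hat g\|^2\qquad(0\le\tau\le1).$$
So the step cannot meet $\partial\mathcal B$, and it decreases $\phi$ by at least $18\delta^2$.

After these steps, $\phi(u)$ is below every value on both cross-sections. We set $p=u$ and remove an outer third that does not contain $u$. This preserves (1).

All steps are longer than $6\delta$ and stay in $\mathcal B$, so the method returns within $\mathcal O(\log(1/\delta))$ rounds. Each round costs $\mathcal O(\eta^{-(r+1)/2}+\eta\delta^{-4})=\mathcal O(\delta^{-4(r+1)/(r+3)})$ calls. ∎

## Appendix C. Proof of Theorem 3

We use the following result (Jiang et al., 2026, Theorem 7(ii); see also Jiang et al., 2024). Under Assumptions 1 and 3, for a $\lambda$-strongly convex composition and $\eta\le\lambda$, Stage-wise PMVR-v2 finds a feasible point with expected optimal gap at most $\eta$. It uses $\mathcal O(1/(\lambda\eta))$ SFO calls and $\widetilde{\mathcal O}(1/\eta)$ LMO calls.

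The function $H$ is a composition with $K+1$ levels. The first level maps $(x,u)$ to $(f_1(x),Ax-u,x)$, the next levels carry the last two blocks unchanged, and the final level adds the two squares. We continue these squares with linear growth outside a ball containing their true arguments. Then Assumption 3 holds uniformly for $u\in[-3,3]^r$ and $\lambda\le1$.

**Lemma 7.** *For a composition satisfying Assumption 3, the difference of its values at two inputs $y_0,y_0'$ can be estimated with mean squared error $\mathcal O(\|y_0-y_0'\|^2/B)$ from $\mathcal O(B)$ SFO calls.*

**Proof.** Pass both inputs through the levels, averaging over the same $B$ fresh samples at each level. Let $y_i,y_i'$ be the true values and $\hat y_i,\hat y_i'$ the estimates. Put $\Delta_i=y_i-y_i'$, so that $\|\Delta_i\|\le L_f^i\|\Delta_0\|$. Let $e_i$ and $d_i$ be the root mean squares of $\|\hat y_i'-y_i'\|$ and $\|\hat y_i-\hat y_i'-\Delta_i\|$.

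First, $e_{i+1}\le L_fe_i+\sigma/\sqrt B$, so $e_i=\mathcal O(B^{-1/2})$. Next, insert $f_{i+1}(\hat y_i'+\Delta_i)$ and use both Lipschitz bounds:
$$\|f_{i+1}(\hat y_i)-f_{i+1}(\hat y_i')-\Delta_{i+1}\|\le L_f\|\hat y_i-\hat y_i'-\Delta_i\|+L_J\|\Delta_i\|\,\|\hat y_i'-y_i'\|.$$
The sampling noise in the difference has root mean square at most $L_f(d_i+\|\Delta_i\|)/\sqrt B$. Therefore
$$d_{i+1}\le2L_fd_i+\|\Delta_i\|\big(L_Je_i+L_f/\sqrt B\big).$$
Induction from $d_0=0$ completes the proof. ∎

**Lemma 8.** *For $u,v\in[-3,3]^r$, $\eta\le\lambda$ and $\pi\le1/2$, the difference $\phi(u)-\phi(v)$ can be estimated within $\eta$ with probability $1-\pi$. Up to a factor $\mathcal O(\log(1/\pi))$, this takes $\mathcal O\big((\|u-v\|^2+\eta)/(\lambda\eta^2)\big)$ SFO calls and $\widetilde{\mathcal O}(1/\eta)$ LMO calls.*

**Proof.** Solve the problems at $u$ and $v$ to expected gap $\eta/100$, obtaining $x$ and $x'$. With probability at least $0.92$, both gaps are at most $\eta/4$. In that event, Lemma 5(a,b) gives $\|x-x'\|^2\le3(\|u-v\|^2+\eta)/\lambda$.

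By Lemma 7, the stated number of samples then estimates $H(x,u)-H(x',v)$ within $\eta/2$ with probability $0.9$. Take the median of $\mathcal O(\log(1/\pi))$ independent repetitions of the whole procedure. ∎

**Completing the proof.** In iteration $t$, consider the nested grids with $2^j$ parts per side, for $0\le j\le J$. Link the points of grid $0$ to $p$, and link each point of grid $j\ge1$ to a nearest point of grid $j-1$. Level $j$ has $\mathcal O(2^{j(r-1)})$ links of length $\mathcal O(2^{-j}R_t)$.

Apply Lemma 8 to each link with accuracy $\eta_t/(J+1)$, which is at most $\lambda$. Summing along links implements Step 3. Since $\eta_t=\mathcal O(4^{-J}R_t^2)$ and $r\le3$, the SFO cost of the iteration is
$$\widetilde{\mathcal O}\Big(\frac{R_t^2}{\lambda\eta_t^2}\sum_{j\le J}2^{j(r-3)}\Big)=\widetilde{\mathcal O}(\delta^{-3}).$$
Its LMO cost is $\widetilde{\mathcal O}(4^J/\eta_t)=\widetilde{\mathcal O}(\delta^{-2})$. There are $\mathcal O(\log(1/\delta))$ iterations. The final solve, to expected gap $\delta^2$, has the same costs.

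Choose $\pi$ polynomially small in $\delta$, so that all estimates are accurate with probability $1-\delta^2$. In that event (4) holds, and in any event $\mathcal G\le1$ on $\mathcal X$. Lemma 5(d) therefore gives $\mathbb E[\mathcal G(x)]=\mathcal O(\delta^2)$. ∎

## Appendix D. Proof of Theorem 4

A repeated direction always receives its earlier answer.

For (i), start from $x_1=o_1/\sqrt2$, where $o_1$ is a unit vector. At each query, choose a new unit vector $o_j$ orthogonal to the earlier ones and to all queries so far. Return the best of the points $o_i/\sqrt2$ with $i\le j$.

After $k-1$ queries, choose $k$ more such vectors. The simplices on the first $k$ points and on all $2k$ points are both consistent with the answers. On each simplex, $\mathcal G$ is the squared distance to the barycenter. The two barycenters have squared distance $1/(4k)>8\epsilon$, which proves (i).

For (ii), fix $r\ge4$. All constants below depend only on $r$. We work at a large scale $n$ and rescale at the end. Put
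$$m=\lfloor n^{(r-3)/(2r)}\rfloor,\qquad s=n/m,\qquad w=10\sqrt n .$$
For large $n$, we have $m\ge3$ and $s\ge100w$.

### D.1 A Function with One Stationary Region

Write $p=(p_1,p_\perp)\in\mathbb R\times\mathbb R^{r-1}$, and call $p_1$ the *height*. Let $\mathcal C(c)=\{p:\|p_\perp\|\le cp_1\}$. For some $1\le k\le m$, consider points $a_0=0,a_1,\dots,a_k$ with
$$a_{t+1}=a_t+s(1,\gamma_t),\qquad\|\gamma_t\|\le1/20.$$
For $1\le t\le k$, let $U_t$ be a compact set that is star-shaped about $a_t$ and satisfies
$$U_t\subseteq\{p\in a_t+\mathcal C(1/10):p_1\le ts+s/2\}.\tag{5}$$

A *site* is a triple $(p,v,\theta)$ of one of the following three kinds.

| Kind | Position $p$ | Value $v$ | Weight $\theta$ |
|---|---|---|---|
| background | $P=\{p\in\mathcal C(1):p_1\le3n\}$ | $w^2+p_1$ | $3$ |
| basin | $U_t$ | $p_1-2ts$ | $2$ |
| path | $[a_t,a_{t+1}]$ | $-p_1$ | $1$ |

All positions lie in $P$ and have norm at most $5n$. Basin and path sites lie in $\mathcal C(1/10)$ and have values in $[-n,0]$. Define
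$$\varphi(u)=\min_{(p,v,\theta)}\big\{v+\tfrac12\|u-p\|^2\big\},$$
and call the minimizing sites *active* at $u$.

**Lemma 9.** *If $\|u-a_k\|\ge1$, then every vector in $\operatorname{conv}\{u-p:p\text{ active at }u\}$ has norm at least $1/20$.*

**Proof.** The basin and path sites at $a_t$ both have value $-ts$, and we identify them. Let $S_t$ consist of the sites of $U_t$ and of the path segments that meet $a_t$. Along the segment from a site of $S_t$ to $a_t$, there are sites whose values vary affinely. So first-order optimality of an active site of $S_t$ gives
$$\langle u-p,p-a_t\rangle\ge v+ts,\tag{6}$$
and hence
$$\langle u-p,u-a_t\rangle\ge\tfrac12\|u-p\|^2+\varphi(u)+ts.\tag{7}$$

We first locate the active basin and path sites. Such a site of height at least $5w$ lies within $2w$ of $u$. Otherwise, the background site at distance $2w$ from $p$ towards $u$ saves at least $2w^2$ in the quadratic term and costs at most $w^2+4n<2w^2$ in value.

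Let $t\ge1$ be the largest index for which a basin or path site $p^*\ne a_t$ of $U_t\cup[a_t,a_{t+1}]$ is active. Set $t=0$ if there is no such index. For $t\ge1$, write $p^*-a_t=\rho(1,\gamma)$ with $\rho>0$ and $\|\gamma\|\le1/10$. Inequality (6) gives $\langle u-p^*,(1,\gamma)\rangle\ge-1$. Therefore
$$u_1\ge ts-1-w/5\ge ts-w/4.\tag{8}$$
Also $\varphi(u)\le2w^2$. Sites of height at most $ts-s/2$ are at least $49w$ from $u$, so they are inactive. Thus, also when $t=0$, all active basin and path sites belong to $S_t$. Put $\nu=u-a_t$.

*Case 1: only path sites of $[a_t,a_{t+1}]$ are active.* By strict convexity there is one active site $p$. If $p=a_k$, then $\|u-p\|\ge1$. Otherwise the path continues from $p$ in some direction $(1,\gamma)$. Optimality gives $\langle u-p,(1,\gamma)\rangle\le-1$, so $\|u-p\|\ge1/2$.

*Case 2: no background site is active, and Case 1 fails.* Then some active site lies in $U_t\cup[a_{t-1},a_t]$. It satisfies $v+ts\ge\frac12\|p-a_t\|$, so
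$$\varphi(u)+ts\ge\tfrac12\|p-a_t\|+\tfrac12\|u-p\|^2\ge\min\{\|\nu\|/4,\ \|\nu\|^2/8\}.\tag{9}$$
If $t=k$, then $\|\nu\|\ge1$. If $t<k$, the path site $a_t+\frac12(1,\gamma_t)$ gives
$$0\le\varphi(u)+ts\le-\tfrac12+\tfrac12(\|\nu\|+0.51)^2,$$
so $\|\nu\|\ge0.49$. By (7) and (9), every active site satisfies $\langle u-p,\nu\rangle\ge\|\nu\|/20$.

*Case 3: a background site $p'$ is active and $t=0$.* We have $w^2\le\varphi(u)\le\frac12\|u\|^2$, so $\|u\|\ge2$. As in (9), $p_1'+\frac12\|u-p'\|^2\ge\|u\|/4$. Moving $p'$ towards $0$ shows that
$$\langle u-p',u\rangle\ge\|u-p'\|^2+p_1'\ge\|u\|/4.$$
By (7), the other active sites satisfy $\langle u-p,u\rangle\ge\varphi(u)\ge\|u\|/4$.

*Case 4: a background site is active and $t\ge1$.* Since $\|u-p^*\|\le2w$, the point $u-(1,0)$ lies in $P$, and it is the only active background site. Put $\zeta=\nu+(w,0)$. By (8), $\zeta_1\ge3w/4$. Moreover $\|\zeta_\perp\|\le(\nu_1+2w)/10+2w$, so
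$$\|\zeta\|\le4\zeta_1\le4(s+3w)\le5n.$$
The background site satisfies $\langle u-p,\zeta\rangle=\zeta_1\ge\|\zeta\|/4$. For the other active sites, (7) and $\varphi(u)\ge w^2$ give
$$\langle u-p,\zeta\rangle\ge\tfrac12\|u-p\|^2+w^2-w\|u-p\|\ge w^2/2\ge\|\zeta\|.$$
This completes all cases. ∎

### D.2 The Feasible Set

Fix a smooth function $\chi:\mathbb R^r\to[0,1]$ that equals $1$ on $[-1,1]^r$ and vanishes outside $[-2,2]^r$. Choose $\kappa>0$ with $\kappa\|\nabla^2\chi\|\le1/6$ everywhere. Put $C_0=480+\sqrt{3/\kappa}$, and let $\ell_*$ be the least power of two that is at least $C_0w$.

A *cell* is a closed cube that meets $P$ and belongs to the standard grid of side $\ell\in\{1,2,4,\dots,\ell_*\}$. Cells of side $\ell_*$ are *top cells*. For a power of two $M$, give each cell of side $\ell$ its own $M/\ell^2$ *labels*. For a label $i$ of a cell with center $c$, set
$$\chi_i(u)=\kappa\ell^2\chi\big((u-c)/\ell\big).$$

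At any point, each of the $\mathcal O(\log n)$ scales contributes $\mathcal O(M)$ to $\sum_i\chi_i$ and to the Hessian of $\sum_i\chi_i^2$. So we can choose $M=\Theta(n^2/\log n)$ such that
$$\sum_i\chi_i\le n^2,\qquad\Big\|\nabla^2\sum_i\chi_i^2\Big\|\le n^2.\tag{10}$$

Let the $o_i\in\mathbb R^{d'}$ be orthonormal vectors, one for each label, to be chosen later. Define
$$\bar b(u)=\frac1n\sum_i\chi_i(u)o_i,\qquad N(u,b)=\max_i\big|n\langle b,o_i\rangle-\chi_i(u)\big|,$$
and let $\operatorname{hub}(u)=\frac12\|u\|^2-\frac12(\|u\|-20n)_+^2$. Set
$$\Sigma(u,b)=\max_{(p,v,\theta)}\big\{\langle u,p\rangle-\tfrac12\|p\|^2-v+\theta N(u,b)\big\}+\operatorname{hub}(u)-\tfrac12\|\bar b(u)\|^2.$$

This is a maximum of differentiable pieces, indexed by a site, a label and a sign. Each piece is the sum of a linear function of $b$ and a function of $u$. The open ball of radius $20n$ contains the supports of all $\chi_i$. On this ball, the Hessian in $u$ is at least $(1-\frac36-\frac12)I=0$, by (10). Away from the supports, each piece is $\operatorname{hub}$ plus an affine function. Hence the pieces and $\Sigma$ are convex.

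All positions lie in $P$, and the background sites have the largest weight. Therefore $\Sigma$ differs by at most $C_1n^2$, for a constant $C_1$, from the support function of
$$\mathcal Z=\big(P+\{z:\|z\|\le20n\}\big)\times3n\operatorname{conv}\{\pm o_i\}.$$
So the conjugate $\Sigma^*$ has domain $\mathcal Z$, on which $|\Sigma^*|\le C_1n^2$. The hard instance is
$$\mathcal X=\{(z,y,h):\Sigma^*(z,y)\le nh\le C_1n^2\},\qquad F(z,y,h)=nh-\tfrac14\|z\|^2+\tfrac12\|y\|^2,$$
with $x_1=(0,0,C_1n)$. The set is compact and convex with diameter $\mathcal O(n)$. The objective is $1$-smooth and has exactly $r$ negative eigenvalues.

An LMO direction with positive last coordinate is a positive multiple of some $(-u,-b,n)$. We call it a *query at* $(u,b)$. Its valid answers are the points with
$$(z,y)\in\partial\Sigma(u,b),\qquad nh=\langle u,z\rangle+\langle b,y\rangle-\Sigma(u,b).$$
Every other direction has a minimizer in $\mathcal Z\times\{C_1n\}$. That set does not depend on the basin and path sites.

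**Lemma 10.** *There is a constant $\epsilon_0>0$ such that $\mathcal G(\hat z,\hat y,\hat h)\le\epsilon_0^2$ implies $\|\hat z/2-a_k\|\le2$.*

**Proof.** By (10), $\frac12\|b\|^2\ge\frac12\|\bar b(u)\|^2-N(u,b)$. All weights are at least $1$, so the following minimum is attained at $b=\bar b(u)$:
$$\psi(u):=\min_b\big\{\Sigma(u,b)+\tfrac12\|b\|^2\big\}=\max_{(p,v,\theta)}\big\{\langle u,p\rangle-\tfrac12\|p\|^2-v\big\}+\operatorname{hub}(u).$$
Consequently,
$$2u-\partial\psi(u)=\operatorname{conv}\{u-p:p\text{ active}\}+u-\nabla\operatorname{hub}(u).$$
If $\|u\|\le20n$, the last two terms cancel. Otherwise, every vector in this set has a component of at least $15n$ along $u$. By Lemma 9,
$$\operatorname{dist}(2u,\partial\psi(u))<1/20\quad\Longrightarrow\quad\|u-a_k\|<1.\tag{11}$$

Let $\hat x=(\hat z,\hat y,\hat h)$ and $x^+=(z,y,h)=\Pi_{\mathcal X}(\hat x-\nabla F(\hat x))$, so that $\|x^+-\hat x\|\le\epsilon_0$. The point $x^+$ minimizes the linear function with coefficient vector $\nabla F(\hat x)+x^+-\hat x$ over $\mathcal X$. This vector is within $2\epsilon_0$ of $\nabla F(x^+)=(-z/2,y,n)$. Rescale its last coordinate to $n$. Since $\|z\|$ and $\|y\|$ are $\mathcal O(n)$, we obtain $(u,b)$ with
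$$(z,y)\in\partial\Sigma(u,b),\qquad\|u-z/2\|+\|b+y\|=\mathcal O(\epsilon_0).$$

Add $\frac12\|b'\|^2$ to the subgradient inequality at $(u',b')$, and minimize over $b'$. With $\tau=\frac12\|b+y\|^2$, this gives
$$\psi(u')\ge\psi(u)+\langle z,u'-u\rangle-\tau\qquad\text{for all }u'.$$
For such a $\tau$-subgradient, the theorem of Brøndsted and Rockafellar (1965) provides $u'$ and $z'\in\partial\psi(u')$ with $\|u'-u\|\le\sqrt\tau$ and $\|z'-z\|\le\sqrt\tau$. Then $\|2u'-z'\|$ and $\|u'-\hat z/2\|$ are both $\mathcal O(\epsilon_0)$. For small $\epsilon_0$, (11) proves the claim. ∎

### D.3 The Adversary

Initially, every label is *hidden*. When label $i$ is *revealed*, we fix $o_i$ orthogonal to the vectors already fixed and to the $y$-parts of all directions queried so far, including the current one. The remaining vectors are fixed in the same way at the end. It suffices to let $d'$ be the number of labels plus the number of queries.

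For a query at $(u,b)$, all hidden labels have $\langle b,o_i\rangle=0$, so the values of all pieces are determined. The adversary answers with the gradient of one maximizing piece, which reveals at most one label. The other directions are answered without revealing any label.

The adversary will also add sites. This can only increase $\Sigma$, so the earlier answers remain valid provided that $\Sigma$ is unchanged at the earlier queries. Call a cell *live* if it still has a hidden label.

**Lemma 11.** *Let $(p,v,\theta)$ be a new site. Suppose that every point within distance $R>0$ of $p$ carries an existing site of weight at least $\theta+1$ and value at most $v+\Delta$. Suppose also that $p$ lies in a live cell of side*
$$\ell\ge\max\{2R,\ 4\Delta/R,\ \sqrt{\Delta/\kappa}\}.$$
*Then adding the site leaves $\Sigma$ unchanged at every earlier query.*

**Proof.** At a query $(u,b)$, the maximum in $\Sigma$ selects the sites with the least $v+\frac12\|u-p\|^2-\theta N(u,b)$. If $\|u-p\|\le\ell/2$, a hidden label of the cell gives $N(u,b)\ge\kappa\ell^2\ge\Delta$. Then the existing site at $p$ is at least as good as the new one. Otherwise, take the existing site at distance $R$ from $p$ towards $u$. It reduces the quadratic term by at least $R\|u-p\|/2\ge\Delta$. ∎

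Whenever a point $a_t$ is created, we define $U_t$ as the set of all $p$ in the right side of (5) for which $[a_t,p]$ is covered by the top cells that are live at that time. We begin with $a_1=(s,0)$ and $U_1$.

A *move* with slope $\gamma$ adds the segment from $a_t$ to $a_{t+1}=a_t+s(1,\gamma)$, together with the basin $U_{t+1}$. For $0<\rho\le s/4$, let $\ell(\rho)$ be the least power of two that is at least $C_0\sqrt{1+\rho}$. For $s/4<\rho\le s$, let $\ell(\rho)=\ell_*$. The move is *legal* if both of the following hold:

- (L1) Every top cell within distance $\ell_*$ of the new segment was live when $U_t$ was created.
- (L2) For each $\rho\in(0,s]$, the point $a_t+\rho(1,\gamma)$ lies in a currently live cell of side $\ell(\rho)$.

A legal move preserves all earlier answers. Indeed, the new basin sites and the path sites with $\rho>s/4$ lie in live top cells. Lemma 11 applies to them with the background sites, $R=w$ and $\Delta=2w^2$.

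For a path site with $0<\rho\le s/4$, take $R=\min\{\rho,\sqrt\rho\}/40$. Any point $p'$ within $R$ of this site lies in the right side of (5), and $[a_t,p']$ stays within $R$ of the new segment. So $p'\in U_t$ by (L1). By (L2), Lemma 11 applies with these basin sites and $\Delta=3\rho$.

**Lemma 12.** *For a small constant $c_1>0$, put $q=\lfloor c_1M\rfloor$. The adversary can make a legal move after each of $m-1$ consecutive phases of $q$ queries.*

**Proof.** Give each revealed label of a cell of side $\ell$ the mass $\ell^2/M$. A cell that is not live then has mass $1$. Let $\operatorname{load}(a,\gamma)$ be the total mass of the cells whose distance from $[a,a+s(1,\gamma)]$ is at most their own side.

Let $\gamma$ be uniform in the ball of radius $1/20$ in $\mathbb R^{r-1}$. We maintain the invariant
$$\mathbb E_\gamma[\operatorname{load}(a_t,\gamma)]\le1/20\quad\text{at the time when }a_t\text{ is created}.\tag{12}$$
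It holds for $t=1$, since no label has been revealed. Our choice of $m$ gives
$$\ell_*^2(\ell_*/s)^{r-1}=\mathcal O\big(m^{r-1}n^{-(r-3)/2}\big)=\mathcal O(1/m).\tag{13}$$
At the end of phase $t$, we bound three functions of $\gamma$.

First, let $\Lambda_0$ be the load in (12), counting the labels revealed before this phase. Then $\mathbb E\Lambda_0\le1/20$.

Second, let $\Lambda_1$ be the mass revealed during this phase in the cells that contain a point $a_t+\rho(1,\gamma)$ and have the matching side $\ell(\rho)$. The slopes for which the segment meets a given cell of side $\ell$ at some $\rho\ge\rho_0$ form a set of diameter $\mathcal O(\ell/\rho_0)$.

- For $\rho\le s/4$, the relation $\ell=\ell(\rho)$ implies either $\ell=\mathcal O(1)$ or $\rho=\Omega(\ell^2)$. So the cell is met with probability $\mathcal O(\ell^{-(r-1)})$. Each label contributes $\mathcal O(\ell^{3-r}/M)=\mathcal O(1/M)$ in expectation.
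- For $\rho>s/4$, a top cell is met with probability $\mathcal O((\ell_*/s)^{r-1})$. By (13), each label again contributes $\mathcal O(1/M)$.

Thus $\mathbb E\Lambda_1=\mathcal O(q/M)=\mathcal O(c_1)$.

Third, let $\Lambda_2=\mathbb E_{\gamma'}[\operatorname{load}(a_t+s(1,\gamma),\gamma')]$, where $\gamma'$ is an independent copy of $\gamma$ and all labels revealed so far are counted. For fixed $\gamma'$, varying $\gamma$ translates the segment by $(0,s\gamma)$. So the segment passes within $\ell$ of a given cell of side $\ell$ with probability $\mathcal O((\ell/s)^{r-1})$. At most $mq$ labels have been revealed, and (13) gives $\mathbb E\Lambda_2=\mathcal O(c_1)$.

Choose $c_1$ so that $\mathbb E\Lambda_1\le1/20$ and $\mathbb E\Lambda_2\le1/100$. By Markov's inequality, some $\gamma$ satisfies
$$\Lambda_0<1/2,\qquad\Lambda_1<1/2,\qquad\Lambda_2\le1/20.$$
A violation of (L1) would force $\Lambda_0\ge1$, and a violation of (L2) would force $\Lambda_0+\Lambda_1\ge1$. So the move is legal, and the bound on $\Lambda_2$ gives (12) for $a_{t+1}$. ∎

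**Completing the proof.** Consider a method that makes at most $(m-1)q$ calls, and pad it to exactly this number. The instances before and after the last move are both consistent with all answers. Their paths end at $a_{m-1}$ and $a_m$, which are at least $s>4$ apart. By Lemma 10, no point has $\mathcal G\le\epsilon_0^2$ on both.

Let $C_2n$ bound the two diameters. Divide the sets by $C_2n$, and replace $F(x)$ by $F(C_2nx)/(C_2n)^2$. This gives $L=D=1$ and divides $\mathcal G$ by $(C_2n)^2$. Choose $n$ so that $2\epsilon=\epsilon_0^2/(C_2n)^2$. The method is then defeated, and
$$(m-1)q=\Omega\Big(\frac{n^{2+(r-3)/(2r)}}{\log n}\Big)=\Omega\Big(\frac{\epsilon^{-1-(r-3)/(4r)}}{\log(1/\epsilon)}\Big).$$
This proves (ii). ∎

## References

- A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.
- A. Brøndsted and R. T. Rockafellar. On the subdifferentiability of convex functions. *Proceedings of the AMS*, 1965.
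- S. Bubeck and D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.
- G. Buzaglo and G. Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.
- B. Grimmer and N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.
- A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.
- M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.
- W. Jiang, S. Yang, W. Yang, Y. Wang, Y. Wan, and L. Zhang. Projection-free variance reduction methods for stochastic constrained multi-level compositional optimization. *ICML*, 2024.
- W. J, S. Yang, W. Yang, Y. Wang, Y. Wan, Z. Li, and L. Zhang (Jiang et al.). Projection-free multi-level algorithms for stochastic constrained compositional optimization. arXiv:2609.15679, 2026.
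- G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1991.
- S. Pokutta. Smoothness of the feasible set does not accelerate linear-oracle methods. arXiv:2611.39621, 2026.
- C. Qu, Y. Li, and H. Xu. Non-convex conditional gradient sliding. *ICML*, 2018.
- S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, 1992.
- S. A. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 1993.
- T. Xiao, K. Balasubramanian, and S. Ghadimi. A projection-free algorithm for constrained stochastic multi-level composition optimization. *NeurIPS*, 2022.
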